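\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\Var}{Var}
\newcommand{\pa}{\mathrm{pa}}

\title{Confidence intervals for causal effects in sequential decision making without the back-door criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the back-door criterion, Vovk and Wang obtained confidence intervals and confidence sequences for causal effects that remain valid when decisions depend on the past. We find all causal diagrams in which such intervals can shrink to a point: the effect must stay identifiable after a hidden common parent of the decision variables is added. For a single decision variable this covers every identifiable effect, which answers their question about the front-door criterion. Our intervals are explicit, and for a fixed horizon they need no iterated logarithm unless a relevant event becomes rare. We also construct a confidence sequence that attains, under adaptive decisions, the iterated logarithm constant that is best possible for IID data.
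\end{abstract}

\section{Introduction}

Causal calculus expresses causal effects through the distribution of the observed variables. When the data are produced by a decision maker who learns, there is no single such distribution. Asymptotic results for this situation go back to Vovk \cite{Vovk96}. Finite-sample results were obtained by Vovk and Wang \cite[Theorems 3 and 4]{VW} under the back-door criterion, where no probability entering the formula for the effect depends on the decision maker's strategy. This property fails for the front-door formula and for the napkin graph, and both cases are left open in \cite[Remark 5 and Sect.~8]{VW}. In this paper we replace the back-door criterion by a condition that is necessary and sufficient.

Section~\ref{sec:effect} describes the setting and the observation on which everything else rests: the time average of the changing distributions is generated by a causal model with the right effect, on a diagram with one more vertex. In Sect.~\ref{sec:fixed} this gives explicit confidence intervals for a fixed horizon. In Sect.~\ref{sec:anytime} we turn them into confidence sequences and then construct an asymptotically efficient confidence sequence. Already in the back-door case it is asymptotically narrower than that of \cite{VW}. Section~\ref{sec:necessity} shows that neither our condition on the diagram nor our constant can be improved.

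Other anytime-valid methods known to us assume known probabilities of decisions and no hidden confounding \cite{WS}, a fixed distribution for each arm of a bandit \cite{KK}, or observed features with constant conditional expectations \cite{Zhang}. Efficient estimation in diagrams with hidden variables has been studied for IID data; see, e.g., \cite{BNS}.

Several of our tools are borrowed. Treating time as a common cause of changing mechanisms is familiar in causal discovery \cite{Huang20}, and the fact that memory can imitate a common cause is used in \cite{WBN}. Confidence sequences for running averages of conditional means appear in \cite{Howard}. Our supermartingales are of the kind used by Freedman \cite{Freedman}, and geometric epochs go back to Darling and Robbins \cite{DR}. As in \cite{KK}, we obtain intervals by projecting confidence regions.

Some remaining questions are collected in Sect.~\ref{sec:conclusion}.

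\section{Causal effect and the augmented diagram}
\label{sec:effect}

Let $G$ be a dag whose vertices are divided into observed variables $V$ and hidden variables $U$. All domains are finite and are denoted by boldface letters; we set $d:=|\mathbf V|$. The hidden domains need not be known. Fix disjoint non-empty sets $X,Y\subseteq V$ of decision and outcome variables, and their values $\tilde x$ and $y$.

A \emph{model} on $G$ consists of hidden domains and a \emph{mechanism} $P(w\mid\pa_W)$ for each variable $W$ given its parents. Its \emph{observed distribution} is the marginal on $\mathbf V$ of the product of the mechanisms. Its \emph{effect}
\[
  \theta:=P(y\mid\Do(\tilde x))
\]
is the probability of $Y=y$ after the mechanisms of the variables in $X$ have been replaced by point masses at $\tilde x$.

We work under the strong interpretation of \cite[Sect.~4]{VW}. The sequence $(V_n,U_n)$ is adapted to a filtration $(\mathcal F_n)$, and the distribution of $(V_n,U_n)$ given $\mathcal F_{n-1}$ is
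\begin{equation}\label{eq:process}
  \prod_{W\notin X}P(w\mid\pa_W)\prod_{W\in X}\pi_n(w\mid\pa_W).
\end{equation}
The \emph{stable} mechanisms $P(w\mid\pa_W)$ are non-random, and they determine $\theta$. The mechanisms $\pi_n$, which form the \emph{strategy}, are unknown and only required to be $\mathcal F_{n-1}$-measurable. Confidence intervals and sequences are computed from $V_1,V_2,\dots$ and must be valid for all hidden domains, stable mechanisms, and strategies. Throughout, $\delta\in(0,1)$.

Let $P_n$ be the marginal of \eqref{eq:process} on $\mathbf V$. For $E\subseteq\mathbf V$, let $\#E$ be the number of $n\le N$ with $V_n\in E$; we use abbreviations such as $\#xz$ for $\#\{X=x,Z=z\}$. Set
\[
  \bar P_N:=\frac1N\sum_{n=1}^NP_n,
  \qquad
  \hat P_N(E):=\frac{\#E}{N}.
\]
We write $Qf$ for the mean of a function $f$ under $Q$.

The \emph{augmented diagram} $G^+$ is $G$ with a new hidden variable $H$ that has no parents and whose children are the variables in $X$. Let $\mathcal S$ be the set of all pairs $(Q,t)$ such that some model on $G^+$ has observed distribution $Q$ and effect $t$.

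\begin{lemma}\label{lem:average}
\begin{enumerate}
\item[(a)] We always have $(\bar P_N,\theta)\in\mathcal S$.
\item[(b)] For each $(Q,t)\in\mathcal S$ there is a process \eqref{eq:process} with effect $t$ in which $V_1,V_2,\dots$ are IID with distribution $Q$.
\item[(c)] If $X$ is a single variable, the models on $G$ give the same set $\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $H$ be uniform on $\{1,\dots,N\}$, and let the variables in $X$ use the realized mechanisms $\pi_n$ when $H=n$. The observed distribution is $\bar P_N$. The effect is $\theta$ because the intervention disconnects $H$. For (b), take $\mathcal F_0$-measurable independent copies $H_1,H_2,\dots$ of $H$, and let $\pi_n$ be the model's mechanisms for $X$ given $H=H_n$. For (c), sum $H$ out of the mechanism of its only child.
\end{proof}

Given $H_1,H_2,\dots$, the strategy in (b) is non-random. Our lower bounds therefore apply even to intervals that are valid only for strategies fixed in advance.

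A \emph{formula} $F$ is a binary tree whose inner nodes are $+$, $\times$, or $/$ and whose leaves are probabilities $Q(E_1),\dots,Q(E_r)$ of non-empty, not necessarily distinct, events. Its \emph{degree} is defined recursively: it is $1$ for a leaf, the maximum of the two degrees for a sum, and their sum for a product or ratio. We call $F$ \emph{identifying} if
\begin{equation}\label{eq:identifying}
  F(Q)=t
\end{equation}
for all $(Q,t)\in\mathcal S$ with positive $Q$. Then \eqref{eq:identifying} holds as soon as all $Q(E_i)$ are positive: mix each mechanism with the uniform distribution and let the weight of the latter tend to $0$.

The effect of $X$ on $Y$ is \emph{identifiable} in a dag if, for all domains, $\tilde x$, and $y$, models with the same positive observed distribution have the same effect. We will use the completeness of Tian and Pearl's identification algorithm \cite{HV,SP}: the algorithm decides identifiability, and for an identifiable effect it returns an expression built from observed probabilities by sums, products, and ratios. Hence an identifying formula exists whenever the effect is identifiable in $G^+$.

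By Lemma~\ref{lem:average}(c), the front-door formula (of degree 5) and the napkin formula of \cite[Remark 5]{VW} (of degree 6) are identifying in their diagrams. Under the back-door criterion, $\sum_zQ(y\mid\tilde x,z)Q(z)$ (of degree 3) is identifying even when $X$ has several elements. Indeed, delete from $G^+$ the arrows leaving $X$. The part of any path from $X$ to $Y$ that starts at its last visit to $X$ avoids $H$, so it is a back-door path of $G$ and is blocked by $Z$. Since $Z$ contains no descendants of $X$, Rules 2 and 3 of \cite[Theorem 3.4.1]{Pearl} give the formula in $G^+$.

\section{Explicit intervals for a fixed horizon}
\label{sec:fixed}

In this section $N$ is fixed. The results of this and the next section are proved in Appendix~\ref{app:upper}. Let $\lb$ denote the binary logarithm. Given a constant $K$, define, for $m\in\{1,\dots,N\}$,
\begin{equation}\label{eq:ell-fixed}
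  \ell(m):=\ln\frac{4K(i+1)(i+2)}{\delta},
  \qquad
  i:=\min\bigl(\lfloor\lb m\rfloor,\ \lfloor\lb N\rfloor-\lfloor\lb m\rfloor\bigr),
\end{equation}
and
\begin{equation}\label{eq:epsilon}
  \epsilon(m):=\min\left(1,\ 2\sqrt{\ell(m)/m}\right),
  \qquad \epsilon(0):=1.
\end{equation}

\begin{theorem}\label{thm:general}
Let $F$ be an identifying formula of degree $D$ involving $K$ distinct events, and set $\epsilon:=\max_i\epsilon(\#E_i)$. Then
\begin{equation}\label{eq:general}
  \left[(1-\epsilon)^DF(\hat P_N),\ (1-\epsilon)^{-D}F(\hat P_N)\right]\cap[0,1],
\end{equation}
understood as $[0,1]$ if $\epsilon=1$, is a $(1-\delta)$-confidence interval for $\theta$. Its length is at most $2D\epsilon$.
\end{theorem}

The iterated logarithm in \eqref{eq:ell-fixed} is that of $\min(m,N/m)$. If all counts $\#E_i$ are of order $N$, the length is therefore $O(N^{-1/2})$, whereas the interval of \cite[Theorem 3]{VW} has length of order $\sqrt{\ln\ln N/N}$. This is compatible with \cite[Theorem 6]{VW}, which requires an iterated logarithm only for some values of the count.

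For the front-door criterion \cite[Definition 3.3.3]{Pearl} we can give an interval that tolerates empty cells. Here $X$ and $Y$ are single variables, and $\hat p$ stands for probabilities and conditional probabilities under $\hat P_N$, with $0/0:=0$.

\begin{theorem}\label{thm:front}
Let $Z\subseteq V$ satisfy the front-door criterion relative to $(X,Y)$, and set $K:=2|\mathbf X||\mathbf Z|+|\mathbf X|+2$. The interval with midpoint
\[
  \sum_z\hat p(z\mid\tilde x)\sum_x\hat p(y\mid x,z)\hat p(x)
\]
and half-width
\begin{equation}\label{eq:front}
  \epsilon(\#\tilde x)+\frac{|\mathbf X|}{2}\epsilon(N)
  +\sum_{x,z}\hat p(x)\hat p(z\mid\tilde x)\,\epsilon(\#xz)
\end{equation}
is a $(1-\delta)$-confidence interval for $\theta$.
\end{theorem}

When all $\#xz$ are equal, \eqref{eq:front} is at most of order $(|\mathbf X|+\sqrt{|\mathbf X||\mathbf Z|})/\sqrt N$, up to logarithmic factors. The half-width obtained for IID data in \cite[Theorem 2]{VW} is then of order $(|\mathbf X||\mathbf Z|)^{3/2}/\sqrt N$. We have not optimized the numerical constants, and those of \cite{VW} can be better for small domains and moderate $N$.

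\section{Efficient intervals in the anytime-valid setting}
\label{sec:anytime}

Now $N$ varies, and we want $(1-\delta)$-confidence sequences: with probability at least $1-\delta$, all the intervals should contain $\theta$. In place of \eqref{eq:ell-fixed} we use
\begin{equation}\label{eq:ell-anytime}
  \ell(m):=\ln\frac{2K(j+1)(j+2)}{\delta},
  \qquad j:=\lfloor\lb m\rfloor,
\end{equation}
for all integers $m\ge1$, keeping \eqref{eq:epsilon}.

\begin{theorem}\label{thm:anytime}
With \eqref{eq:ell-anytime} in place of \eqref{eq:ell-fixed}, the intervals of Theorems~\ref{thm:general} and~\ref{thm:front} form $(1-\delta)$-confidence sequences.
\end{theorem}

These intervals add up the errors of different frequencies. To reach the best constant we have to control the frequencies jointly. Set $K:=2d$. For integer $j\ge0$ and $b\in\mathbb Z^{\mathbf V}$, let
\[
  \alpha_{j,b}:=\left(\frac1{\lb(j+2)}-\frac1{\lb(j+3)}\right)3^{-d}\,2^{-\|b\|_1};
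\]
these weights sum to $1$. Let $\mathcal R_N$ consist of the probability measures $Q$ on $\mathbf V$ such that
\begin{equation}\label{eq:R1}
  |NQ(v)-\#v|\le m\epsilon(m)
\end{equation}
for all $v\in\mathbf V$ and all integers $m\ge\#v$ with $\epsilon(m)<1$, and
\begin{equation}\label{eq:R2}
  N\bigl(\hat P_N\ln(1+g)-Qg\bigr)\le\ln\frac{2}{\delta\alpha_{j,b}},
  \qquad g:=2^{-j}b,
\end{equation}
for all $j$ and $b$ with $\|b\|_\infty<2^j$. Let $I_N$ be the smallest closed interval, possibly empty, containing
\begin{equation}\label{eq:projection}
  \{t:(Q,t)\in\mathcal S\text{ for some }Q\in\mathcal R_N\}.
\end{equation}
This definition makes sense in every diagram and does not involve a formula.

Given an identifying formula $F$, we regard it as a function of the vector $(Q(v))_{v\in\mathbf V}$, so that its gradient is a function on $\mathbf V$. We will need three quantities.
\begin{itemize}
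\item
The \emph{standard error} $s_N$ is the one that the delta method would give for IID data:
\[
  s_N^2:=\frac1N\Var_{\hat P_N}\nabla F(\hat P_N).
\]
\item
Let $\omega_i$ be the absolute value of the derivative of $\ln F$ with respect to the logarithm of the $i$th leaf, at $\hat P_N$, the leaves being treated as separate variables. We will see that $0<\omega_i\le1$. The \emph{effective number of observations} is
\[
  m_N:=\min\Bigl(N,\ \min_i\frac{\#E_i}{\omega_i}\Bigr)\ge\min_i\#E_i.
\]
\item
A \emph{constraint} is a real polynomial $R$ such that $R(Q)=0$ for all $(Q,t)\in\mathcal S$. Conditional independences and Verma constraints in $G^+$ give examples. Since $F+R$ also equals the effect, we define the \emph{efficient variance} at a positive distribution $P$ as
\[
  \sigma^2(P):=\min_R\Var_P\nabla(F+R)(P).
\]
The minimum is attained because the vectors $\nabla R(P)$ form a linear space.
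\end{itemize}

\begin{theorem}\label{thm:sharp}
In every diagram, $(I_N)$ is a $(1-\delta)$-confidence sequence for $\theta$. For every identifying formula $F$ and every sequence of observations, the following statements hold.
\begin{enumerate}
\item[(a)] If each $E_i$ occurs infinitely often, then $I_N$ is contained in an interval with midpoint $F(\hat P_N)$ and half-width
\begin{equation}\label{eq:sharp}
  \left(s_N+o\bigl(m_N^{-1/2}\bigr)\right)\sqrt{2\ln\ln m_N}.
\end{equation}
\item[(b)] Along any subsequence on which $\hat P_N$ tends to a positive $P$,
\[
  |I_N|\le\bigl(2\sigma(P)+o(1)\bigr)\sqrt{\frac{2\ln\ln N}{N}}.
\]
\end{enumerate}
\end{theorem}

In part (a) the frequencies may oscillate or tend to zero at any rate. For the back-door formula, writing $\hat\mu_z:=\hat p(y\mid\tilde x,z)$, we have
\[
  s_N^2=\frac1N\sum_z\hat p(z)\bigl(\hat\mu_z-F(\hat P_N)\bigr)^2
  +\sum_z\frac{\hat p(z)^2\hat\mu_z(1-\hat\mu_z)}{\#\tilde xz}.
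\]
Suppose that $\hat p(z)$, $\hat\mu_z$, and $1-\hat\mu_z$ stay away from $0$. Then $m_N$ and $s_N^{-2}$ are both of order $\min_z\#\tilde xz$, so the $o$-term in \eqref{eq:sharp} is negligible. Put
\[
  A_N:=|\mathbf Z|N^{-1/2}+\sum_z(\#\tilde xz)^{-1/2}.
\]
The half-width in \cite[Theorem 4]{VW} is at least $(1-o(1))A_N\sqrt{\ln\ln m_N}$, while $s_N\le\frac12A_N\max_z\hat p(z)$. Asymptotically we thus gain a factor of at least $\sqrt2/\max_z\hat p(z)$.

For the front-door formula, suppose that $\hat p(z\mid x)$ and $\hat p(y\mid x,z)$ stay away from $0$. The leaves of the summand indexed by $(x,z)$ then have $\omega_i$ of order $\hat p(x)$. Hence $m_N$ is of order $\#\tilde x$, however slowly the counts of the other decisions grow.

\section{The necessity of the condition and of the constant}
\label{sec:necessity}

The results of this section are proved in Appendix~\ref{app:lower}. A \emph{confidence estimator} $C_N$ maps $\mathbf V^N$ to closed intervals and covers $\theta$ with probability at least $1-\delta$ under every process \eqref{eq:process}.

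\begin{theorem}\label{thm:characterization}
Let $\delta<1/2$. The following properties of $(G,X,Y)$ are equivalent, where (ii) and (iii) are required for all domains, $\tilde x$, and $y$.
\begin{enumerate}
\item[(i)] The effect of $X$ on $Y$ is identifiable in $G^+$.
\item[(ii)] There is a $(1-\delta)$-confidence sequence of length $O(\sqrt{\ln\ln m/m})$ as $m:=\min_v\#v\to\infty$.
\item[(iii)] There are confidence estimators $C_N$ such that $|C_N|\to0$ whenever $\hat P_N$ tends to a positive limit.
\end{enumerate}
If $X$ is a single variable, they are also equivalent to identifiability in $G$.
\end{theorem}

With two decision variables, identifiability in $G$ is not enough. Consider
\[
  U\longrightarrow X^1\longrightarrow X^2\longrightarrow Y,
  \qquad U\longrightarrow Y,
\]
with $U$ hidden and $X=\{X^1,X^2\}$. In $G$ the effect equals $\sum_{x^1}P(y\mid x^1,\tilde x^2)P(x^1)$. Now let $U$ and $H$ be fair bits, and let $\zeta$ be a bit equal to $1$ with probability $1/4$, all independent. One model on $G^+$ is
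\[
  X^1=U\oplus H,\qquad X^2=X^1\oplus H,\qquad Y=X^2\oplus U\oplus\zeta,
\]
where $\oplus$ is addition modulo 2. In another, $X^1$ and $X^2$ are independent fair bits and $Y=\zeta$. The two models have the same positive observed distribution, but their effects for $y=1$ are $1/2$ and $1/4$. By Lemma~\ref{lem:average}(b), on such data every confidence estimator has length at least $1/4$ with probability at least $1-2\delta$, for every $N$.

The intervals $I_N$ are nearly optimal even without identifiability or positivity. A competitor whose number of observations is a small multiple of $N/(d\ell(N))$ usually has to cover all of $I_N$.

\begin{theorem}\label{thm:oracle}
Let $\ell$ be given by \eqref{eq:ell-anytime} with $K=2d$. In every diagram, with probability at least $1-\delta$, the following holds for all $N$, all $n$, and all confidence estimators $C_n$. When $C_n$ is applied to $n$ new IID observations from $\bar P_N$, it contains $I_N$ with probability at least
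\[
  1-2\delta-9\sqrt{d\,\ell(N)\,n/N}.
\]
\end{theorem}

It remains to discuss the constant in Theorem~\ref{thm:sharp}(b); the order $\sqrt{\ln\ln N/N}$ is known to be unavoidable \cite{DH}. Let $\Xi_\nu$ be the set of models on $G^+$ with positive mechanisms and all hidden domains of size $\nu$. It is a product of open simplices, which we equip with Lebesgue measure. A model $\xi\in\Xi_\nu$ has observed distribution $P_\xi$ and effect $\theta(\xi)$.

\begin{theorem}\label{thm:constant}
Let $F$ be an identifying formula, and let $\nu$ be sufficiently large. For every $(1-\delta)$-confidence sequence $(C_N)$ and almost every $\xi\in\Xi_\nu$,
\[
  \limsup_{N\to\infty}|C_N|\sqrt{\frac{N}{2\ln\ln N}}\ge2\sigma(P_\xi)
\]
with probability at least $1-\delta$ when the observations are IID from $P_\xi$. This remains true if $(C_N)$ is only required to be valid for such IID observations.
\end{theorem}

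In this sense, validity under all strategies costs nothing to first order. The one-parameter fact behind Theorem~\ref{thm:constant}, Lemma~\ref{lem:one}, is an iterated logarithm version of Le Cam's theorem on superefficiency (cf.\ \cite{Vovk91,Vovk09}). We claim no novelty for that lemma and prove it for completeness.

\section{Conclusion}
\label{sec:conclusion}

A causal effect can be estimated under arbitrary strategies exactly when it is identifiable in the augmented diagram, and then confidence sequences can be asymptotically as narrow as for IID data from that diagram. Several questions remain.
\begin{itemize}
\item
Unlike the intervals of Theorems~\ref{thm:general}--\ref{thm:anytime}, $I_N$ is defined by an optimization problem. Can its width be matched by an efficient algorithm?
\item
Our asymptotic statements are for fixed finite domains. What happens for growing or continuous domains?
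\item
The impossibility result allows the strategy to change the way in which decisions respond to their hidden parents. Which further effects can be estimated if this response is stable?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\appendix
\section{Proofs for Sects.~\ref{sec:fixed}--\ref{sec:anytime}}
\label{app:upper}

For non-random $g:\mathbf V\to(-1,\infty)$, the process $\prod_{n\le N}(1+g(V_n))e^{-P_ng}$ is a positive supermartingale starting from $1$, since $1+P_ng\le e^{P_ng}$. By Ville's inequality \cite{Ville}, for each $L>0$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:Ville}
  \forall N:\quad N\bigl(\hat P_N\ln(1+g)-\bar P_Ng\bigr)\le L.
\end{equation}

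\begin{proposition}\label{prop:counts}
Let $f_1,\dots,f_K:\mathbf V\to[0,1]$ be non-random, and let $\ell$ be given by \eqref{eq:ell-anytime}. With probability at least $1-\delta$,
\begin{equation}\label{eq:counts}
  N\bigl|\bar P_Nf_k-\hat P_Nf_k\bigr|\le m\epsilon(m)
\end{equation}
for all $k$, all $N$, and all integers $m\ge N\hat P_Nf_k$ with $\epsilon(m)<1$. If $\ell$ is given by \eqref{eq:ell-fixed}, the same holds for the fixed $N$ and $m\le N$.
\end{proposition}

\begin{proof}
The function $\ell$ takes a constant value $\ell_j$ on $[2^j,2^{j+1})$. Set $\gamma_j:=\sqrt{\ell_j/2^{j+1}}$. For all $k$ and all $j$ with $\gamma_j\le1/2$, apply \eqref{eq:Ville} to $g=\pm\gamma_jf_k$ and $L=\ell_j$. The total probability of failure is at most $2K\sum_je^{-\ell_j}\le\delta$. Here we use $\sum_{j\ge0}1/((j+1)(j+2))=1$ and, for \eqref{eq:ell-fixed}, the fact that each $i$ comes from at most two $j$.

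Suppose there is no failure. Let $m\in[2^j,2^{j+1})$ be as in the statement, and put $c:=\sqrt{m/2^{j+1}}\in[2^{-1/2},1)$. Then $\gamma_j=c\sqrt{\ell_j/m}\le1/2$. Since $\ln(1+a)\ge a-0.78a^2$ for $|a|\le1/2$ and $N\hat P_Nf_k^2\le m$,
\[
  N\bigl|\bar P_Nf_k-\hat P_Nf_k\bigr|
  \le\frac{\ell_j}{\gamma_j}+0.78\gamma_jm
  =\left(\frac1c+0.78c\right)\sqrt{\ell_jm}
  \le2\sqrt{\ell_jm}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use the standard fact that expressions without subtraction are stable under relative errors (see \cite{SS} for relative errors in causal identification). Apply Proposition~\ref{prop:counts} to the indicators of the events in $F$, with $m=\#E_i$. If $\epsilon<1$, each ratio $\bar P_N(E_i)/\hat P_N(E_i)$ lies between $1-\epsilon$ and $1+\epsilon\le(1-\epsilon)^{-1}$. By induction on the tree, $F(\bar P_N)/F(\hat P_N)$ lies between $(1-\epsilon)^D$ and $(1-\epsilon)^{-D}$. All $\bar P_N(E_i)$ are positive, so $F(\bar P_N)=\theta$ by Lemma~\ref{lem:average}(a) and \eqref{eq:identifying}. The length of \eqref{eq:general} is at most $1-(1-\epsilon)^{2D}\le2D\epsilon$.
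\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
Let $a_z:=P(y\mid\Do(z))$. As $Z$ intercepts all directed paths from $X$ to $Y$, the numbers $a_z$ do not depend on the mechanism of $X$ and so are non-random. The other two front-door conditions imply that $X$ is not a descendant of $Z$ and blocks the back-door paths from $Z$ to $Y$. By the back-door and front-door theorems \cite[Theorems 3.3.2 and 3.3.4]{Pearl}, the observed distribution $Q$ of a positive model on $G$ satisfies
\begin{equation}\label{eq:identities}
  \sum_zQ(\tilde x,z)a_z=\theta Q(\tilde x),\quad
  a_z=\sum_xQ(x)\mu_{xz},\quad
  Q(x,y,z)=\mu_{xz}Q(x,z)
\end{equation}
for some $\mu_{xz}\in[0,1]$. This extends to every model: approximate it by positive ones and pass to a subsequence along which all $\mu_{xz}$ converge. In particular, \eqref{eq:identities} holds for $Q=\bar P_N$, which is generated by the stable mechanisms and $\frac1N\sum_n\pi_n$.

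Next we note a consequence of \eqref{eq:counts}. Let $0\le f\le1_E$, and suppose that \eqref{eq:counts} holds for $f$ and for $f':=1_E-f$. If $q\in[0,1]$ satisfies $\bar P_Nf=q\bar P_N(E)$, then
\[
  \hat P_Nf-q\hat P_N(E)=(1-q)(\hat P_N-\bar P_N)f-q(\hat P_N-\bar P_N)f'.
\]
Taking $m=\#E$ gives
\begin{equation}\label{eq:ratio}
  \bigl|\hat P_Nf/\hat P_N(E)-q\bigr|\le\epsilon(\#E),
\end{equation}
which is trivial when $\epsilon(\#E)=1$. Here $q$ may be random.

Apply Proposition~\ref{prop:counts} to the following $K$ functions: $f$ and $f'$ for $E=\{X=\tilde x\}$ and $f=a_Z1_E$; $f$ and $f'$ for each $E=\{X=x,Z=z\}$ and $f=1_{\{Y=y\}}1_E$; and the indicators of the events $\{X=x\}$. From \eqref{eq:counts}--\eqref{eq:ratio} we obtain
\begin{gather*}
  \Bigl|\theta-\sum_z\hat p(z\mid\tilde x)a_z\Bigr|\le\epsilon(\#\tilde x),
  \qquad
  |\mu_{xz}-\hat p(y\mid x,z)|\le\epsilon(\#xz),\\
  \Bigl|a_z-\sum_x\hat p(x)\mu_{xz}\Bigr|
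  \le\frac12\sum_x|\bar P_N(x)-\hat p(x)|
  \le\frac{|\mathbf X|}2\epsilon(N).
\end{gather*}
The triangle inequality now gives \eqref{eq:front}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
The two preceding proofs are deterministic once \eqref{eq:counts} is known, and under \eqref{eq:ell-anytime} it holds for all $N$ simultaneously.
\end{proof}

For Theorem~\ref{thm:sharp} we need to know the extent of $\mathcal R_N$ in a direction that may depend on the data.

\begin{lemma}\label{lem:linear}
For any $C,\eta>0$ there is $m_0=m_0(C,\eta,d,\delta)$ with the following property. If $m_0\le m\le N$ and $\phi:\mathbf V\to\mathbb R$ satisfies $|\phi(v)|\le CN/\max(m,\#v)$ for all $v$, then every $Q\in\mathcal R_N$ satisfies
\[
  |Q\phi-\hat P_N\phi|\le\left(s+\frac{\eta}{\sqrt m}\right)\sqrt{2\ln\ln m},
  \qquad s^2:=\frac1N\Var_{\hat P_N}\phi.
\]
\end{lemma}

\begin{proof}
All asymptotic notation refers to $m\to\infty$ and is uniform in $N$, $\phi$, $Q$, and the data. Set
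\[
  L:=\ln\ln m,\qquad M_v:=\max(m,\#v),\qquad \Delta_v:=\#v-NQ(v),
\]
and $\psi:=(\phi-\hat P_N\phi)/N$. Since $|\hat P_N\phi|\le Cd$ and $M_v\le N$, we have $|\psi_v|\le C'/M_v$ with $C':=C(d+1)$. Moreover,
\[
  \hat P_N\phi-Q\phi=\sum_v\psi_v\Delta_v,
  \qquad
  s^2=\sum_v\#v\,\psi_v^2\le dC'^2/m.
\]

Put $S:=s+\eta/(2\sqrt m)$ and $\lambda:=\sqrt{2L}/S$. Then $S$ is of exact order $m^{-1/2}$ and $\lambda$ is of exact order $\sqrt{Lm}$. Fix $\kappa>0$ such that $3d\kappa^{1/4}C'^{3/4}\le\eta/4$, and define the integer $j$ by $2^{-j}\le\kappa\lambda/m<2^{1-j}$. Round each $\lambda\psi_v$ towards zero to a multiple of $2^{-j}$, obtaining $g=2^{-j}b$. Then $\|b\|_\infty\le2C'/\kappa$, $\|g\|_\infty=o(1)$, and $j\sim\frac12\lb m$. The right-hand side of \eqref{eq:R2} is therefore $(1+o(1))L$, and \eqref{eq:R2} gives
\[
  \sum_vg_v\Delta_v
  \le(1+o(1))\Bigl(L+\frac12\sum_v\#v\,g_v^2\Bigr)
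  \le(2+o(1))L,
\]
because $\sum_v\#v\,g_v^2\le\lambda^2s^2\le2L$. Dividing by $\lambda$, we get, for large $m$,
\begin{equation}\label{eq:main-term}
  \sum_v\frac{g_v}{\lambda}\Delta_v
  \le(1+o(1))S\sqrt{2L}
  \le\left(s+\frac{3\eta}{4\sqrt m}\right)\sqrt{2L}.
\end{equation}

The rounding error satisfies
\[
  |\psi_v-g_v/\lambda|\le\min(\kappa/m,\ C'/M_v)\le(\kappa/m)^{1/4}(C'/M_v)^{3/4}.
\]
We have $\ell(M)\sim2\ln\ln M$, and $M^{-1/2}\ln\ln M$ is eventually decreasing. So \eqref{eq:R1}, used at $\lceil M_v\rceil$, gives for large $m$
\[
  |\Delta_v|\le3\sqrt{M_v\ln\ln M_v}\le3M_v^{3/4}m^{-1/4}\sqrt L.
\]
By the choice of $\kappa$, we obtain $\sum_v|\psi_v-g_v/\lambda|\,|\Delta_v|\le\frac\eta4\sqrt{L/m}$. Adding this to \eqref{eq:main-term} bounds $\hat P_N\phi-Q\phi$ as required, and the same argument applies to $-\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Proposition~\ref{prop:counts}, applied to the $d$ indicators of points with $\delta/2$ in place of $\delta$, shows that $\bar P_N$ satisfies \eqref{eq:R1} for all $N$ with probability at least $1-\delta/2$. By \eqref{eq:Ville} the same is true of \eqref{eq:R2}. Hence, with probability at least $1-\delta$,
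\begin{equation}\label{eq:good}
  \forall N:\quad\bar P_N\in\mathcal R_N,
\end{equation}
and then $\theta\in I_N$ for all $N$ by Lemma~\ref{lem:average}(a).

(a) Let $\Lambda$ be $\ln F$ regarded as a function of the logarithms of its $r$ leaves. By the chain rule, $\partial_i\Lambda$ is, up to a constant sign, a product of fewer than $r$ factors $A/(A+B)$. There is one factor for each addition $A+B$ on the way from leaf $i$ to the root, $A$ being the summand that contains the leaf. Thus $0<|\partial_i\Lambda|\le1$. The upper bound also holds for subformulas, so $|\partial_k\ln(A/(A+B))|\le2$ and $\bigl|\partial_k\ln|\partial_i\Lambda|\bigr|\le2r$. By the symmetry of second derivatives,
\[
  |\partial_i\partial_k\Lambda|
  \le2r\min(|\partial_i\Lambda|,|\partial_k\Lambda|)
  \le2re^{2r^2}\sqrt{\omega_i\omega_k}
\]
as long as each argument is within $1$ of its value at $\hat P_N$.

Let $(Q,t)\in\mathcal S$ and $Q\in\mathcal R_N$; the estimates below are uniform in $(Q,t)$. Set $\rho_i:=Q(E_i)/\hat P_N(E_i)-1$. Summing \eqref{eq:R1} over $v\in E_i$ with $m=\#E_i$ gives $|\rho_i|\le d\epsilon(\#E_i)\to0$. So, for large $N$, we have $F(Q)=t\le1$ and $F(\hat P_N)\le2$. Taylor's formula gives
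\[
  \ln\frac{F(Q)}{F(\hat P_N)}
  =\sum_i\rho_i\,\partial_i\Lambda+O\Bigl(\sum_i\omega_i\rho_i^2\Bigr).
\]
We exponentiate, using $(\sum_i\omega_i|\rho_i|)^2\le r\sum_i\omega_i\rho_i^2$, and multiply by $F(\hat P_N)$. With $\phi:=\nabla F(\hat P_N)$, the result is
\[
  t-F(\hat P_N)=Q\phi-\hat P_N\phi+O\Bigl(\sum_i\omega_i\rho_i^2\Bigr).
\]
The definition of $m_N$ and $\omega_i\le1$ imply $\omega_i/\#E_i\le1/\max(m_N,\#E_i)$. Therefore the remainder is $O(\ln\ln m_N/m_N)$, and
\[
  |\phi(v)|\le2\sum_{i:\,v\in E_i}\frac{N\omega_i}{\#E_i}\le\frac{2rN}{\max(m_N,\#v)}.
\]
Since $m_N\to\infty$, Lemma~\ref{lem:linear} with arbitrarily small $\eta$ yields \eqref{eq:sharp}.

(b) Let $R$ attain the minimum defining $\sigma^2(P)$, and set $\phi:=\nabla(F+R)(P)$. By \eqref{eq:R1}, all $Q\in\mathcal R_N$ are within $O(\sqrt{\ln\ln N/N})$ of $\hat P_N$. The function $F+R$ is continuously differentiable near $P$. So, along the subsequence and uniformly in $(Q,t)\in\mathcal S$ with $Q\in\mathcal R_N$,
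\[
  t=(F+R)(Q)=(F+R)(\hat P_N)+Q\phi-\hat P_N\phi+o\bigl(\sqrt{\ln\ln N/N}\bigr).
\]
It remains to apply Lemma~\ref{lem:linear} with $m=N$ and to note that $\Var_{\hat P_N}\phi\to\sigma^2(P)$.
\end{proof}

\section{Proofs for Sect.~\ref{sec:necessity}}
\label{app:lower}

By Lemma~\ref{lem:average}(b), every confidence estimator satisfies
\begin{equation}\label{eq:IID}
  Q^n(t\in C_n)\ge1-\delta
  \qquad\text{for all }(Q,t)\in\mathcal S.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
Under (i) there is an identifying formula. All its counts are at least $\min_v\#v$, so Theorem~\ref{thm:anytime} gives (ii). Clearly (ii) implies (iii).

Suppose (i) fails. Then, for some domains, $\tilde x$, and $y$, there are $(Q,t),(Q,t')\in\mathcal S$ with $Q$ positive and $t\ne t'$. By \eqref{eq:IID}, $Q^N(|C_N|\ge|t-t'|)\ge1-2\delta>0$ for all $N$. Since $\hat P_N\to Q$ almost surely under $Q^\infty$, (iii) fails. The last statement follows from Lemma~\ref{lem:average}(c).
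\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
This is Le Cam's two-point argument. Suppose \eqref{eq:good} holds, and write $\ell:=\ell(N)>1$. We may assume $N>81d\ell$, as otherwise the claim is trivial.

Let $Q\in\mathcal R_N$, and use \eqref{eq:R1} with $m:=\max(\#v,\lfloor4\ell\rfloor+1)\le N$. It gives $|\Delta_v|\le2\sqrt{\ell m}$, where $\Delta_v:=\#v-NQ(v)$. The square $(\sqrt{NQ(v)}-\sqrt{\#v})^2$ is at most $\Delta_v^2/\#v\le4\ell$ if $m=\#v$, and at most $|\Delta_v|\le5\ell$ otherwise. The same applies to $\bar P_N$, and so
\[
  h^2:=\sum_v\Bigl(\sqrt{Q(v)}-\sqrt{\bar P_N(v)}\Bigr)^2\le20d\ell/N.
\]
The total variation distance between $Q^n$ and $\bar P_N^n$ is at most $\sqrt{1-(1-h^2/2)^{2n}}\le\sqrt{nh^2}$. By \eqref{eq:IID}, each $t$ in the set \eqref{eq:projection} thus satisfies
\[
  \bar P_N^n(t\in C_n)\ge1-\delta-\sqrt{20d\ell n/N}.
\]
As $\mathbf V^n$ is finite and the values of $C_n$ are closed, this extends to both end-points of $I_N$. The union bound and $2\sqrt{20}<9$ complete the proof.
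\end{proof}

In the rest of this appendix, $\lambda_N:=\sqrt{2\ln\ln N/N}$ for $N\ge3$.

\begin{lemma}\label{lem:one}
Let $P_\tau$ be positive distributions on $\mathbf V$ depending polynomially on $\tau$ in a compact interval $J$, with Fisher information at most $B$. Let $a>0$ satisfy $a^2B<1$. Let $J_N\subseteq J$ be intervals, possibly empty, that are determined by the first $N$ observations and satisfy $|J_N|<2a\lambda_N$. Then, for almost all $\tau$,
\[
  P_\tau^\infty(\tau\in J_N\text{ for all large }N)=0.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the finite measure $d\tau\,P_\tau^\infty$ on $J\times\mathbf V^\infty$, and set $n_k:=k!$ and $\rho_k:=a\lambda_{n_k}$. If the claim is false, there are $k_0\ge3$ and $\beta>0$ such that the intervals $A_k:=\bigcap_{i=k_0}^kJ_{n_i}$ satisfy $\mu(\tau\in A_k)\ge\beta$ for all $k\ge k_0$.

By the Cauchy--Schwarz inequality, $\sum_{w\in\mathbf V^n}|\partial_\tau P_\tau^n(w)|\le\sqrt{nB}$. Integrating over $J$ gives
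\[
  \sum_{w\in\mathbf V^n}\max_\tau P_\tau^n(w)\le1+|J|\sqrt{nB}.
\]
Hence the event that $\tau$ is within $\rho_k$ of an end-point of $A_{k-1}$ has $\mu$-measure at most $4\rho_k(1+|J|\sqrt{n_{k-1}B})$, which tends to $0$.

For $\tau'=\tau\pm\rho_k\in J$, consider $\ln(P_\tau^{n_k}/P_{\tau'}^{n_k})$ under $P_\tau^{n_k}$. Uniformly in $\tau$, its mean is at most
\[
  n_k\bigl(B\rho_k^2/2+O(\rho_k^3)\bigr)=(a^2B+o(1))\ln k,
\]
and its variance is $O(n_k\rho_k^2)=O(\ln k)$. By Chebyshev's inequality,
\begin{equation}\label{eq:likelihood}
  P_\tau^{n_k}(V_1,\dots,V_{n_k})\le kP_{\tau'}^{n_k}(V_1,\dots,V_{n_k})
\end{equation}
except with probability $O(1/\ln k)$.

For large $k$ there is thus a set of $\mu$-measure at least $\beta/2$ on which both points $\tau'=\tau\pm\rho_k$ lie in $A_{k-1}$ and satisfy \eqref{eq:likelihood}. At least one of them is outside $A_k$, since $|A_k|<2\rho_k$. Using \eqref{eq:likelihood} and changing the variable from $\tau$ to $\tau'$ for each of the two signs, we obtain
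\[
  \beta/2\le2k\,\mu(\tau\in A_{k-1}\setminus A_k).
\]
The events on the right are disjoint and $\sum_k1/k=\infty$, which contradicts the finiteness of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Dropping one coordinate from each simplex, we regard $\Xi_\nu$ as an open set in a Euclidean space. Both $P_\xi$ and $\theta(\xi)=F(P_\xi)$ are polynomial in $\xi$. Let $\Phi_h(\xi):=\sum_v(\partial_hP_\xi(v))^2/P_\xi(v)$ be the Fisher information in a direction $h$.

Fix a non-zero rational vector $h$ and positive rationals $\kappa,B,c$ with $c^2B<\kappa^2$. Consider the open set $O:=\{|\partial_h\theta|>\kappa,\ \Phi_h<B\}$. On a compact segment $\{\xi_0+\tau h:\tau\in J\}\subseteq O$ the effect is strictly monotone. Apply Lemma~\ref{lem:one} with $a:=c/\kappa$, taking $J_N:=\{\tau\in J:\theta(\xi_0+\tau h)\in C_N\}$ if $|C_N|<2c\lambda_N$ and $J_N:=\emptyset$ otherwise. By Fubini's theorem, for almost all $\xi\in O$ the event
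\[
  \theta(\xi)\in C_N\text{ and }|C_N|<2c\lambda_N\text{ for all large }N
\]
has $P_\xi^\infty$-probability $0$. There are countably many choices of $(h,\kappa,B,c)$. So, for almost all $\xi$, almost surely on the event that all $C_N$ contain $\theta(\xi)$,
\[
  \limsup_N\frac{|C_N|}{2\lambda_N}
  \ge\sup_{h:\,\Phi_h(\xi)>0}\frac{|\partial_h\theta(\xi)|}{\sqrt{\Phi_h(\xi)}}
  =\min_{\psi\in T_\xi^\perp}\bigl\|\nabla F(P_\xi)+\psi\bigr\|_{L^2(P_\xi)}.
\]
Here $T_\xi\subseteq\mathbb R^d$ is the space of all vectors $\partial_hP_\xi$, and $T_\xi^\perp$ is its Euclidean orthogonal complement. The equality holds because both sides are the norm of the $L^2(P_\xi)$-projection of $\nabla F(P_\xi)$ onto the space of scores $\partial_hP_\xi/P_\xi$. A second moment is at least the variance. It therefore suffices to show that, for large $\nu$ and almost all $\xi$, each element of $T_\xi^\perp$ is the gradient of a constraint at $P_\xi$.

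Let $\mathfrak p_\nu$ be the ideal of real polynomials $R$ in $d$ variables such that $R(P_\xi)=0$ on $\Xi_\nu$. It is prime, being the kernel of a homomorphism into the ring of polynomials in $\xi$. Every model with hidden domains of size at most $\nu$ is, after padding the domains, a limit of models in $\Xi_\nu$. So the ideals $\mathfrak p_\nu$ decrease, and their intersection is the set of constraints. A chain of prime ideals in $d$ variables has at most $d$ strict inclusions. Hence $\mathfrak p_\nu$ is the set of constraints for all large $\nu$; fix such a $\nu$.

Number the coordinates $Q_1,\dots,Q_d$ so that the first $k$ coordinates of $P_\xi$ form a maximal algebraically independent set of polynomials in $\xi$. By the Jacobian criterion for algebraic independence, their gradients are linearly independent for almost all $\xi$, and so $\dim T_\xi^\perp\le d-k$. For each $i>k$ choose a non-zero $R_i(Q_1,\dots,Q_k,Q_i)\in\mathfrak p_\nu$ of the least degree in $Q_i$. This degree is positive, so $\partial R_i/\partial Q_i$ is a non-zero polynomial outside $\mathfrak p_\nu$. It is therefore non-zero at $P_\xi$ for almost all $\xi$. For such $\xi$ the $d-k$ vectors $\nabla R_i(P_\xi)$ are linearly independent. They lie in $T_\xi^\perp$ by the chain rule, and hence span it.
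\end{proof}

\end{document}
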